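\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}

\begin{document}

\title{Secrecy and Privacy from a Single One-Time Pad\\
in Multi-Access Combinatorial Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chinnapadamala and Rajan gave a family of memory--rate pairs for coded
caching with $C$ caches and one user for each set of $r$ caches. Their scheme
hides from each non-colluding user both the files it did not request and the
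demands of the other users. We give a shorter, self-contained proof of their
achievability theorem, for all parameters. Once a user's cache contents are
fixed, its decoder is an additive function of the whole broadcast, including
the list of demands. The server can therefore encrypt the whole broadcast
with one pad and give each user the output of its decoder on that pad.
Correctness, secrecy and privacy then follow from one identity. As in the
original scheme, the broadcast has a header whose length does not depend on
the file size and which is not counted in the rate. With a reference-file
device of Fang, Liu and Kang, the same proof replaces the number of files $N$
by $N-1$ in the memory formula.
\end{abstract}

\section{Introduction}

In coded caching, introduced by Maddah-Ali and Niesen \cite{MaN}, a server
fills caches before the demands are known and later serves all users with one
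broadcast. Muralidhar, Katyal and Rajan \cite{MKR} extended the scheme of
\cite{MaN} to the combinatorial topology, in which the users correspond to
the $r$-subsets of a set of $C$ caches. Brunero and Elia \cite{BrE} showed
that this extension is optimal among schemes with uncoded placement.

Two kinds of protection against curious users concern us. \emph{Secrecy}
hides the contents of unrequested files. Ravindrakumar et al.\ \cite{RPKP}
obtained it for dedicated caches ($r=1$) by caching secret shares of the
files and adding a key to each transmission. \emph{Demand privacy}
\cite{WaC} hides the requests of the other users. Yan and Tuninetti
\cite{YaT} combined it with security against an eavesdropper by superposing
two types of keys, and \cite{ChR} carried that method to the combinatorial
topology. Qi and Ravi \cite{QiR} studied secrecy and demand privacy together
for dedicated caches.

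Chinnapadamala and Rajan \cite{CR} obtained both properties in the
combinatorial topology. Their main result, the achievability theorem
\cite[Theorem~2]{CR}, combines secret sharing with key superposition, and
its two guarantees are argued separately. For $r=1$, Fang, Liu and Kang
\cite{FLK} recently lowered the memory by sharing differences of files. They
prove the two guarantees together, using a rank computation to simulate a
user's observation from its request and its requested file. A transfer of
secretive schemes to cyclic multi-access networks, with public demands,
appears in \cite{FLLK}.

This paper gives a simpler proof of \cite[Theorem~2]{CR}. The lower bound
and the optimality statements of \cite{CR} are not treated here.

\subsection{System Model}
A server holds $N$ files and reaches $K=\binom{C}{r}$ users over a noiseless
broadcast link, where $1\le r\le C$. Each of $C$ caches can hold the
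equivalent of $M$ files. For every $r$-subset $\cG$ of the caches, one user,
also called $\cG$, reads exactly the caches in $\cG$. Users do not collude.

\subsection{Our Contributions}
\begin{itemize}
\item We prove \cite[Theorem~2]{CR} from the following observation. Let
$\mu$ consist of the demands, written as unit vectors, and the coded
transmissions of \cite{MKR}, formed from shares. The decoder $L_\cG$ of user
$\cG$ is additive in \emph{all} of $\mu$. If the server sends $X=\mu+\xi$
with $\xi$ uniform, then
\[
L_\cG(\xi)=L_\cG(X)-(\text{requested file}).
\]
The left side does not involve the demands, so it can be cached as a key. The
identity shows that this key yields the requested file. It also shows that
the key yields nothing more, since the user could compute it from that file.
\item The same identity proves the theorem with $N-1$ in place of $N$ in the
memory. For $r=1$ these are the corner points of \cite[Theorem~1]{FLK}.
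\end{itemize}

The building blocks are known. Polynomial sharing is from \cite{Sha,BlM}, its
use in caching is from \cite{RPKP}, and keys are divided among a user's
caches in \cite{ChR,CR}. Padding a vector and releasing a linear function of
the pad is the one-time inner-product encryption used by Abdalla et al.\
\cite{ACFGU}. Our contribution is to apply this encryption to demands and
transmissions together, with the user's own decoder as the linear function.

\subsection{Paper Organisation}
Section~\ref{sec:setup} fixes the model and proves the two facts on secret
sharing that we need. The theorems are stated in Section~\ref{sec:main} and
proved in Section~\ref{sec:proof}. Section~\ref{sec:comp} compares the proof
with earlier ones, and Section~\ref{sec:conc} concludes. The Appendix
explains why the rate has to be read asymptotically.

\textit{Notations:} We write $[n]=\{1,\dots,n\}$ and $[l:m]=\{l,\dots,m\}$.
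The family of $j$-subsets of $[C]$ is $\Omega_j$, and $\binom{n}{-1}=0$. The
field with $2^b$ elements is $\F_{2^b}$. The $i$th unit vector of $\F_2^N$ is
$\mathbf{e}_i$, and $\langle\bq,\bs\rangle=\sum_i q_is_i$. All fields have
characteristic two, but we keep minus signs for readability.

\section{Problem Setup and Preliminaries}\label{sec:setup}

We use the model of \cite{CR}. The files $W_1,\dots,W_N$ are uniform strings
of $F$ bits, and user $\cG\in\Omega_r$ has a demand $d_\cG\in[N]$. The files,
the $K$ demands and the server's private randomness $P$ are mutually
independent. Let $\bd$ be the vector of all demands, and let
$\bd_{\bar\cG}$ be that vector with $d_\cG$ removed.

\textit{Placement Phase:} Cache $c$ receives a function $Z_c$ of
$(P,W_{[N]})$. User $\cG$ sees $Z_\cG=(Z_c:c\in\cG)$, which must satisfy
\begin{equation}\label{eq:place}
I(W_{[N]};Z_\cG)=0.
\end{equation}

\textit{Delivery Phase:} The server broadcasts a function $X$ of
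$(P,\bd,W_{[N]})$. For every user $\cG$ we require
\begin{align}
H(W_{d_\cG}\mid X,d_\cG,Z_\cG)&=0 &&\text{(correctness)},\label{eq:corr}\\
I(W_{[N]\setminus d_\cG};X,Z_\cG)&=0 &&\text{(secrecy)},\label{eq:sec}\\
I(\bd_{\bar\cG};X,d_\cG,Z_\cG)&=0 &&\text{(privacy)}.\label{eq:priv}
\end{align}

\begin{defn}
The pair $(M,R)$ is \emph{achievable} if, for arbitrarily large $F$, there
are schemes satisfying \eqref{eq:place}--\eqref{eq:priv} with caches of at
most $MF$ bits and a broadcast of $RF+o(F)$ bits.
\end{defn}

The $o(F)$ term is implicit in \cite{CR}, whose scheme sends $K$ vectors of
$N$ bits in addition to the $RF$ bits that it counts. The Appendix shows that
the theorem would be false with no such allowance.

\subsection{Secret Sharing Schemes}

\begin{prop}\label{prop:share}
Let $\F$ be a finite field, let $1\le k\le n\le|\F|$, and fix $w\in\F^k$.
\begin{enumerate}
\item[(a)] Form a polynomial of degree less than $n$ whose top $k$
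coefficients are $w$ and whose lower $n-k$ coefficients are independent and
uniform. Call its values at $n$ fixed distinct points the \emph{shares} of
$w$. A linear map $A:\F^n\to\F^k$, depending only on the points, takes the
shares to $w$. Any $n-k$ of the shares are jointly uniform.
\item[(b)] Choose uniformly an $r$-tuple of vectors in $\F^k$ with sum $w$,
and call its entries the \emph{pieces} of $w$. Any proper subset of the
pieces is jointly uniform.
\end{enumerate}
\end{prop}

\textit{Proof:} (a) Let $A$ interpolate a polynomial of degree less than $n$
and return its top $k$ coefficients. With $w$ fixed, interpolation at any
$n-k$ of the points puts the values there in bijection with the lower $n-k$
coefficients. (b) Each choice of values for $r-1$ of the pieces has exactly
one completion with sum $w$. \hfill$\blacksquare$

\section{Main Results}\label{sec:main}

Theorem~\ref{th:main} is \cite[Theorem~2]{CR}, with the file size and the
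header length made explicit.

\begin{thm}\label{th:main}
Let $N\ge1$, $1\le r\le C$ and $t\in[0:C-r]$. In the model of
Section~\ref{sec:setup}, the pair
\[
M=\frac{N\binom{C-1}{t-1}}{\binom{C-r}{t}}+\binom{C-1}{r-1},
\qquad
R=\frac{\binom{C}{t+r}}{\binom{C-r}{t}}
\]
is achievable. More precisely, let $F=b\binom{C-r}{t}$, where $b$ is a
positive integer with $2^b\ge\binom{C}{t}$. Then there is a scheme satisfying
\eqref{eq:place}--\eqref{eq:priv} with caches of $MF$ bits and a broadcast of
$RF+KN$ bits. For every user $\cG$, it also satisfies
\begin{equation}\label{eq:joint}
I(\bd,W_{[N]\setminus d_\cG};X,Z_\cG)=0.
\end{equation}
\end{thm}
\textit{Proof:} See Section~\ref{ssec:main}.

Condition \eqref{eq:joint} protects the unrequested files and the demands
jointly, as \cite{QiR,FLK} require for dedicated caches.

\begin{thm}\label{th:diff}
Under the same assumptions, all conclusions of Theorem~\ref{th:main} hold
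with
\[
M=\frac{(N-1)\binom{C-1}{t-1}}{\binom{C-r}{t}}+\binom{C-1}{r-1}.
\]
\end{thm}
\textit{Proof:} See Section~\ref{ssec:diff}.

\section{Proofs of Theorem \ref{th:main} and Theorem \ref{th:diff}}
\label{sec:proof}

Put $n=\binom{C}{t}$, $k=\binom{C-r}{t}$ and $\F=\F_{2^b}$, and regard each
file as an element of $\F^k$. Throughout, $\cG$ and $\cH$ range over
$\Omega_r$, $\cT$ over $\Omega_t$, and $\cS$ over $\Omega_{t+r}$. Every
random choice uses fresh independent randomness.

\subsection{Proof of Theorem \ref{th:main}}\label{ssec:main}

\textit{Placement Phase:} Encode each file $W_i$ into $n$ shares $s_{i,\cT}$
by Proposition~\ref{prop:share}(a), and write
\[
\bs_\cT=(s_{1,\cT},\dots,s_{N,\cT}),\qquad
\sigma_\cG=(\bs_\cT:\cT\cap\cG\ne\emptyset).
\]
Exactly $k$ sets $\cT$ avoid $\cG$, so $\sigma_\cG$ contains $n-k$ shares of
each file.

Broadcasts will lie in the additive group
$\cX=(\F_2^N)^{\Omega_r}\times\F^{\Omega_{t+r}}$. For
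$x=((\bq_\cH)_\cH,(y_\cS)_\cS)\in\cX$, define the decoder of user $\cG$ by
$L_\cG(x)=A\big((v_\cT)_\cT\big)\in\F^k$, where
\begin{equation}\label{eq:dec}
v_\cT=
\begin{cases}
\langle\bq_\cG,\bs_\cT\rangle, & \cT\cap\cG\ne\emptyset,\\[4pt]
\displaystyle y_{\cG\cup\cT}-\sum_{\cH\subseteq\cG\cup\cT,\ \cH\ne\cG}
\langle\bq_\cH,\bs_{(\cG\cup\cT)\setminus\cH}\rangle, & \cT\cap\cG=\emptyset.
\end{cases}
\end{equation}
For fixed shares, $L_\cG$ is additive in $x$. Moreover, $L_\cG$ is determined
by $\sigma_\cG$, because for $\cH\ne\cG$ the set $(\cG\cup\cT)\setminus\cH$
contains the nonempty set $\cG\setminus\cH$.

Draw one uniform pad $\xi\in\cX$. For each $\cG$, divide the key
$L_\cG(\xi)$ into pieces $(D_{\cG,c}:c\in\cG)$ by
Proposition~\ref{prop:share}(b). Cache $c$ stores
\[
Z_c=\big((\bs_\cT:\cT\ni c),\ (D_{\cG,c}:\cG\ni c)\big).
\]

\textit{Cache Memory:} A cache holds $N\binom{C-1}{t-1}$ shares of $F/k$ bits
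and $\binom{C-1}{r-1}$ pieces of $F$ bits, which is $MF$ bits in total.

\textit{Delivery Phase:} The server sends $X=\mu+\xi$, where
\[
\mu=\bigg((\mathbf{e}_{d_\cH})_\cH,\
\Big(\sum_{\cH\subseteq\cS}s_{d_\cH,\cS\setminus\cH}\Big)_\cS\bigg)\in\cX.
\]
This takes $KN+\binom{C}{t+r}F/k=KN+RF$ bits.

\textit{Correctness:} At $x=\mu$, both cases of \eqref{eq:dec} give
$v_\cT=s_{d_\cG,\cT}$. Hence $L_\cG(\mu)=W_{d_\cG}$. The pieces of user $\cG$
sum to $L_\cG(\xi)=L_\cG(X)-L_\cG(\mu)$, that is,
\begin{equation}\label{eq:key}
\sum_{c\in\cG}D_{\cG,c}=L_\cG(X)-W_{d_\cG}.
\end{equation}
The user knows $X$, $\sigma_\cG$ and these pieces, so it recovers
$W_{d_\cG}$. This proves \eqref{eq:corr}.

\textit{Secrecy and Privacy:} Fix the values of all files and all demands.
The observation $(X,Z_\cG)$ consists of $\sigma_\cG$, $X$ and the pieces
$D_{\cH,c}$ with $c\in\cG\cap\cH$. We find their distribution in this order.
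\begin{enumerate}
\item $\sigma_\cG$ is uniform, by Proposition~\ref{prop:share}(a).
\item Given all the shares, $X=\mu+\xi$ is uniform.
\item Given all the shares and $X$, all keys are fixed, and they are divided
independently. For $\cH\ne\cG$, the set $\cG\cap\cH$ is a proper subset of
$\cH$, so the visible pieces of that key are uniform. The user's own pieces
are uniform subject to \eqref{eq:key}, whose right side is a function of
$\sigma_\cG$, $X$ and $W_{d_\cG}$.
\end{enumerate}
Thus the distribution of $(X,Z_\cG)$ depends on the files and demands only
through the value of $W_{d_\cG}$.

Now let the files and demands be random. Since the files are uniform and
independent of each other and of $\bd$, the file $W_{d_\cG}$ is independent
of $(\bd,W_{[N]\setminus d_\cG})$. Hence so is $(X,Z_\cG)$, which is
\eqref{eq:joint}. This implies \eqref{eq:sec}. It also implies
\eqref{eq:priv}, because
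\[
I(\bd_{\bar\cG};X,d_\cG,Z_\cG)
=I(\bd_{\bar\cG};d_\cG)+I(\bd_{\bar\cG};X,Z_\cG\mid d_\cG)
\le 0+I(\bd;X,Z_\cG)=0.
\]
Finally, repeat steps 1--3 with $\xi$ in place of $X$. The constraint in
step~3 now reads $\sum_{c\in\cG}D_{\cG,c}=L_\cG(\xi)$, whose right side is a
function of $\sigma_\cG$ and $\xi$. So $(\xi,Z_\cG)$ has the same
distribution for every library, which gives \eqref{eq:place}.
\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:diff}}\label{ssec:diff}

Following \cite{FLK}, share $W_i-W_N$ instead of $W_i$ for $i<N$, and put
$s_{N,\cT}=0$. These zeros are not stored, which gives the stated memory. Now
$L_\cG(\mu)=W_{d_\cG}-W_N$. Take $L_\cG(\xi)-W_N$ as the key of user $\cG$.
Then \eqref{eq:key} holds unchanged. So do the proofs of
\eqref{eq:corr}--\eqref{eq:joint}, with step~1 applied to the stored shares.

It remains to check \eqref{eq:place}. We first show that $L_\cG$ is onto.
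With all $\bq_\cH=0$, the vector $v$ in \eqref{eq:dec} ranges over the
$k$-dimensional space of vectors that vanish at the $n-k$ sets meeting $\cG$.
The map $A$ is injective on this space, since a polynomial of degree less
than $n-k$ with $n-k$ roots is zero. Hence $L_\cG$ is onto $\F^k$, and the
key $L_\cG(\xi)-W_N$ is uniform given the files and shares. The user's own
pieces are therefore jointly uniform given the files and shares. The visible
pieces of the other keys are uniform even given $\xi$ and the user's own
pieces as well. Together with step~1, this shows that $Z_\cG$ has the same
distribution for every library. \hfill$\blacksquare$

\begin{exmp}
Take $C=4$, $r=2$, $t=1$ and $N=6$, the parameters of the example in
\cite{CR}, and write sets without braces. Each file has four shares of $F/2$
bits. Cache~1 stores $\bs_1$, $D_{12,1}$, $D_{13,1}$ and $D_{14,1}$. The
decoder of user $12$ is
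\[
L_{12}(x)=A\begin{pmatrix}
\langle\bq_{12},\bs_1\rangle\\
\langle\bq_{12},\bs_2\rangle\\
y_{123}-\langle\bq_{13},\bs_2\rangle-\langle\bq_{23},\bs_1\rangle\\
y_{124}-\langle\bq_{14},\bs_2\rangle-\langle\bq_{24},\bs_1\rangle
\end{pmatrix},
\]
and this user outputs $L_{12}(X)-D_{12,1}-D_{12,2}$. Theorem~\ref{th:main}
gives $(M,R)=(6,2)$, and Theorem~\ref{th:diff} gives $(11/2,2)$.
\end{exmp}

\section{Comparison with Earlier Proofs}\label{sec:comp}

\subsection{Comparison with \cite{CR}}
The construction in \cite{CR} uses transmission keys $V_\cS$, privacy vectors
$\mathbf{p}_\cG$, privacy keys formed from these vectors, and superpositions
of the two kinds of keys. The single pad accounts for all four. Write $\xi$
in the coordinates
\[
\bq_\cH=\mathbf{p}_\cH,\qquad
y_\cS=V_\cS+\sum_{\cH\subseteq\cS}
\langle\mathbf{p}_\cH,\bs_{\cS\setminus\cH}\rangle .
\]
Then $\mu+\xi$ is the broadcast of \cite{CR}, up to the choice of sharing
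scheme. The superposed keys of \cite{CR} are the values of the second case of
\eqref{eq:dec} at $x=\xi$. So the broadcast is not new. What changes is that
the keys need no separate design, and the proof never uses their internal
structure.

In \cite{CR}, secrecy rests on an inclusion--exclusion count, a rank argument
for Cauchy matrices and a discussion of which keys a user can obtain. Privacy
needs a further chain of information inequalities. Here interpolation and
steps 1--3 replace all of these, and they give the exact joint distribution
of everything a user sees.

\subsection{Comparison with \cite{FLK}}
The proof in \cite[Section~III]{FLK}, for $r=1$, also determines this
distribution, and the strategy of proving both guarantees in that way appears
there. That proof builds elimination matrices for each user and aligns the
cached masks with them. It then separates the transmissions that serve the
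user from the rest, shows that a block-triangular map on the randomness is
invertible, and reconstructs the serving transmissions from the other
observations. We need none of these steps. The whole broadcast is uniform at
once, and the only quantity to be reconstructed is the key, which
\eqref{eq:key} supplies. The argument is the same for every $r$.

\section{Conclusion}\label{sec:conc}
We proved the achievability theorem of \cite{CR} by padding the entire
broadcast once and caching each decoder's value on the pad. The argument for
secrecy and privacy uses two properties of the underlying scheme: a user's
shares are independent of the library, and they determine a decoder that is
additive in the broadcast. Shifting the keys by a reference file, as in
\cite{FLK}, saves the shares of one file for every $r$.

\appendix[The Rate Must Be Read Asymptotically]
Let $r<C$ and $N\ge2$, and suppose that every demand vector has positive
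probability. At $t=C-r$, Theorem~\ref{th:main} has $R=1$. We show that no
scheme satisfying \eqref{eq:place}--\eqref{eq:sec} has a broadcast of exactly
$F$ bits, whatever the cache size.

Suppose that one does. By \eqref{eq:corr},
$W_{d_\cG}=g_\cG(X,d_\cG,Z_\cG)$ for some function $g_\cG$. By
\eqref{eq:place}, $W_{d_\cG}$ is uniform given $(d_\cG,Z_\cG)$. So
$g_\cG(\cdot,d_\cG,Z_\cG)$ maps $\F_2^F$ onto itself and is a bijection.
Hence, for fixed $(P,W_{[N]})$, the broadcast depends on $\bd$ only through
$d_\cG$. This holds for two different users, so the broadcast does not depend
on $\bd$ at all. But then $W_i=g_\cG(X,i,Z_\cG)$ for every $i\in[N]$, which
contradicts \eqref{eq:sec}.

\end{document}
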